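# Minimax optimal exploration in Block Markov Decision Processes without reachability or identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Block Markov Decision Process (BMDP), $n$ observable contexts are grouped into $S$ hidden latent states that determine the dynamics. When the grouping is arbitrary, known gains over tabular reinforcement learning require latent states that are easy to reach and to tell apart. We determine what the block structure is worth without such assumptions.

With $A$ actions, horizon $H$, and arbitrary known rewards, the minimax number of episodes needed to find an $\varepsilon$-optimal policy is
$$\frac{\sqrt{nA(n+A)}}{\varepsilon}+\frac{n+A}{\varepsilon^2},$$
up to factors polynomial in $S$, $H$, and logarithms. A polynomial-time algorithm attains this on every BMDP. The matching lower bound holds as soon as $S$ and $H$ are logarithmic in $n$. For $n=A$, learning thus starts after $n^{3/2}$ episodes. Tabular methods need $n^2$, and the analogous bandit problem needs only $n$. We also prove a regret bound of order $(nA(n+A))^{1/4}\sqrt K$ after $K$ episodes. Up to the same factors, its coefficient is the smallest that is valid for all $K$.

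## 1 Introduction

### 1.1 Motivation

The cost of Reinforcement Learning (RL) in a Markov Decision Process (MDP) with $n$ states and $A$ actions scales with $nA$ [20]. If the states fall into a few groups with identical dynamics, then about $n+A$ parameters describe the system. One may hope that an agent can discover the groups and pay only for these parameters.

There is a circular difficulty, however. To discover a group, the agent must visit it. To visit it, the agent may first need to know the groups. This paper computes the cost of resolving this difficulty.

### 1.2 Exploration in Block MDPs

BMDPs [4, 5] formalize this setting. Jedra et al. [2] asked how much can be gained from the block structure alone, with no prior information on the decoding function. Van Vuren, Sloothaak, Wolf, and Sanders [1] obtained regret $\tilde O(H\sqrt{SAT}+n(S^3A+SH^3))$ after $T=KH=n^{O(1)}$ steps.

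Both works assume *reachability*: every policy visits all contexts about equally often. Their gains also rest on *identifiability*: the latent states are statistically well separated. Reachability removes the difficulty described above. Even so, the bound in [1] contains the product $nA$.

We keep the model of [1] and drop both assumptions.

### 1.3 Summary of results

Throughout, let
$$C:=\sqrt{nA(n+A)}.$$
This is of the same order as $nA/\sqrt{n\wedge A}$. Consider all BMDPs with $n$ contexts, at most $S$ latent states, $A$ actions, and horizon $H$. On this class, let $\mathrm{Err}^*_K$ be the minimax expected suboptimality of a policy returned after $K$ episodes. Let $\mathrm{Reg}^*_K$ be the minimax expected regret.

#### 1.3.1 Lower bound

**Theorem 1.1.** *There is an absolute constant $c>0$ such that for $n\ge4$, $A\ge2$, $S\ge3\log_2n$, $H\ge\log_2n$, and $K\ge1$,*
$$\frac{\mathrm{Reg}^*_K}{K}\ \ge\ \mathrm{Err}^*_K\ \ge\ c\min\Bigl\{1,\ \frac{C}{K\ln^{3/2}n}+\sqrt{\frac{n+A}{K}}\Bigr\}.$$

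The rewards of the hard instances depend only on the latent state.

#### 1.3.2 Two-phase algorithm and sample complexity

**Theorem 1.2.** *Let $\varepsilon,\delta\in(0,1)$. On every BMDP, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after at most*
$$\mathrm{poly}\Bigl(S,H,\ln\frac{2nA}{\varepsilon\delta}\Bigr)\cdot\Bigl(\frac C\varepsilon+\frac{n+A}{\varepsilon^2}\Bigr)$$
*episodes. Its running time is polynomial in $n$, $A$, $H$, $1/\varepsilon$, and $\ln(1/\delta)$.*

Taking $\delta=\varepsilon/(2H)$ shows that Theorems 1.1 and 1.2 match in $n$, $A$, and $\varepsilon$ simultaneously, up to logarithms. The term $C/\varepsilon$ pays for learning to reach the latent states. The term $(n+A)/\varepsilon^2$ pays for learning to act in them.

#### 1.3.3 Regret upper bound

**Theorem 1.3.** *For all $K\ge1$, $\ \mathrm{Reg}^*_K\le\mathrm{poly}(S,H,\ln(2nAK))\cdot\sqrt{CK}$.*

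Theorem 1.1 matches this at $K\approx C$. So $C$ is the point where regret stops being linear, and $\sqrt C$ is the best coefficient of $\sqrt K$ that holds for all $K$.

These results have four limitations.

- We do not optimize the powers of $S$ and $H$, and Theorem 1.1 does not cover bounded $S$ and $H$.
- For $K\gg C$, our regret bounds differ by a further factor of up to $(n\wedge A)^{1/4}$.
- The algorithm behind Theorem 1.3 uses exhaustive search.
- On reachable and identifiable instances, the bound of [1] remains better for large $K$.

### 1.4 Summary of proof techniques

#### 1.4.1 Proof of the lower bound

We hide a sequence of sets of halving size. Special actions move the agent from each set into the next. Averaged over contexts, every action leads to a uniformly distributed next context. As in sparse stochastic block models [13], the observed transitions then say almost nothing until they form a cycle.

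The main difficulty is that the agent chooses its transitions adaptively, in all layers at once. We control this with a potential function on pairs of connected contexts.

#### 1.4.2 Proofs of the upper bounds

The central step estimates the transition kernel in Hellinger distance, *uniformly over actions*, although most context–action pairs may never be tried. Collision tests [14, 15] search for an action that contradicts the current clustering. A spectral step converts such an action into a new clustering feature. The square roots of all next-context distributions lie in one $S$-dimensional space. A determinant argument, like those for low-rank MDPs [16], therefore bounds the number of iterations.

From the estimated kernels we build policy covers layer by layer, as in [5].

For regret, we explore each action at a rate inversely proportional to its estimated gap, as in [17]. Context-dependent rewards then restrict exploration to an arbitrary set of context–action pairs. We handle this with a Kleitman–Winston container argument [18] for sparse sets; compare [19].

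### 1.5 Related literature

#### 1.5.1 Function approximation and clustering

Algorithms such as [5, 6] assume a known class $\mathcal F$ of decoding functions, and their guarantees scale at least with $A\ln|\mathcal F|$. For arbitrary decoding functions, $\ln|\mathcal F|=n\ln S$, so they do not improve on $nA$; see also [2]. The spectral method of [3] has an additive term quadratic in $n$, as discussed in [1]. Lower bounds that exploit large decoder classes appear in agnostic RL [12].

#### 1.5.2 Context-lumpable bandits

The one-step problem is closest to ours. Lee et al. [7] proved that its sample complexity is $\tilde\Theta(S(n+A)/\varepsilon^2)$. Lu and Zhang [8] obtained the optimal regret $\tilde O(\sqrt{S(n+A)K})$ and proposed the extension to MDPs as future work. Theorem 1.1 shows that neither rate extends, even if polynomial factors in $S$ and $H$ are allowed.

Our routine MEANS adapts the multi-scale probing, conflict detection, and frequency grouping of [7]. A noiseless precursor is [9].

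#### 1.5.3 Low-rank matrix estimation

Sample complexities additive in $n$ and $A$ are known given a generative model and regularity conditions on the relevant matrices [10, 11]. A generative model removes the need to reach states. We know of no earlier guarantee below $nA$ for online exploration in arbitrary BMDPs.

## 2 Model definitions

### Elementary notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lesssim$ for an inequality up to an absolute constant. For nonnegative vectors, $u(B):=\sum_{y\in B}u(y)$, and $D(u,v):=\|\sqrt u-\sqrt v\|$ is the Hellinger distance.

### 2.1 Block Markov Decision Processes

A BMDP has a decoding function $f:[n]\to[S]$, a latent kernel $p$, emission distributions $q(\cdot\mid s)$ on $f^{-1}(s)$, and an initial distribution $\mu$. Its transition kernel is
$$P(y\mid x,a)=p(f(y)\mid f(x),a)\,q(y\mid f(y)).$$
The agent knows $n,S,A,H$ and the rewards $r_h(x,a)\in[0,1]$, $h\in[H]$. It does not know $f,p,q,\mu$, which are arbitrary.

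### 2.2 Policies, values, and regret

A policy is a mixture of memoryless policies, one of which is drawn at the start of the episode. Let $\mathbb P^\pi$ be the law of $(x_1,a_1,\dots,x_H,a_H)$ and $d_h^\pi$ the law of $x_h$. Put $V^\pi=\mathbb E^\pi\sum_hr_h(x_h,a_h)$ and $V^*=\max_\pi V^\pi$. The suboptimality of $\pi$ is $V^*-V^\pi$. An algorithm that plays $\pi_1,\dots,\pi_K$ has regret $\sum_k\mathbb E[V^*-V^{\pi_k}]$.

Given functions $\hat Q_h$, define $\hat V_h=\max_a\hat Q_h$, $\hat V_{H+1}=0$, and
$$\mathrm{gap}_h=\hat V_h-\hat Q_h,\qquad b_h(x,a)=\hat Q_h(x,a)-r_h(x,a)-\langle P(\cdot\mid x,a),\hat V_{h+1}\rangle.$$
Telescoping gives, for every $\pi$,
$$\langle\mu,\hat V_1\rangle-V^\pi=\sum_h\mathbb E^\pi[\mathrm{gap}_h(x_h,a_h)+b_h(x_h,a_h)].\tag{2.1}$$

### 2.3 Three inequalities

If $Z$ is a sum of independent $[0,1]$-valued variables, then
$$\mathbb P\bigl[|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt t\bigr]\le2e^{-t}.\tag{2.2}$$
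This follows from Chernoff's bound and $z\ln(z/\lambda)-z+\lambda\ge(\sqrt z-\sqrt\lambda)^2$. Next, for $u,v\ge0$,
$$u\le2v+2(\sqrt u-\sqrt v)^2.\tag{2.3}$$
Finally, for two MDPs with initial laws $\mu,\mu'$ and kernels $P_h,P'_h$,
$$D(\mathbb P^\pi,\mathbb P'^\pi)\le D(\mu,\mu')+\sum_{h<H}\Bigl(\mathbb E^\pi D^2\bigl(P_h(\cdot\mid x_h,a_h),P'_h(\cdot\mid x_h,a_h)\bigr)\Bigr)^{1/2}.\tag{2.4}$$
To see this, replace the kernels one at a time, starting with the last, and apply the triangle inequality.

## 3 Lower bound

This section proves Theorem 1.1. The lemmas are proven in Appendix A.

### 3.1 Proof outline

- **Part 1** constructs a random BMDP whose reward is hidden behind a few contexts of the last layer.
- **Part 2** shows that, for about $C$ episodes, no algorithm can concentrate its visits on any context.
- **Part 3** concludes that the reward is not found, and adds the term $\sqrt{(n+A)/K}$.

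### 3.2 Proof of Theorem 1.1

Assume for now that $n\ge n_0$ and $A\ge c_1\ln^3n$, for large absolute constants $n_0,c_1$.

**Part 1: Construction of the hard instances.**

Let $N=\lfloor n/(2\log_2n)\rfloor$ and $L=\lfloor\log_2N\rfloor-2$. Take disjoint *layers* $X_1,\dots,X_L$ of $N$ contexts each, and let $h(x)$ be the layer of $x$. One further context is the *goal*. The remaining contexts form one latent state, the *sink*.

The goal and the sink are absorbing. The only nonzero reward is $r_H(\text{goal},\cdot)=1$. An episode starts uniformly in $X_1$ with probability $\varepsilon$, and uniformly in the sink otherwise.

Independently give each $x\in X_h$ a label $\chi(x)$. It equals $1$ or $2$ with probability $2^{-h}$ each, and $0$ otherwise. The nonempty label classes of each layer are latent states, and all emissions are uniform. Let $U_h=\{x\in X_h:\chi(x)\ne0\}$, so that $U_1=X_1$.

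For each $h<L$, draw two distinct actions $a_{h,1},a_{h,2}$, called the *keys* of layer $h$. Also draw an action $a^*$. These draws are uniform and independent. From $x\in X_h$ with $h<L$, the next context is uniform on

- $U_{h+1}$, if the action is $a_{h,i}$ and $\chi(x)=i$;
- $X_{h+1}\setminus U_{h+1}$, if the action is $a_{h,i}$ and $\chi(x)\ne i$;
- $X_{h+1}$, if the action is not a key or the set prescribed above is empty.

From $x\in X_L$, the system moves to the goal if $x\in U_L$ and the action is $a^*$. Otherwise it moves to the sink.

Call this BMDP $\Phi$. It has at most $3L+2\le S$ latent states, and $L+1\le H$. If all $U_h$ are nonempty, then $V^*=\varepsilon$. Since $\mathbb E|U_{L-j}|\in[8\cdot2^j,16\cdot2^j)$,
$$\mathbb P[\text{all }U_h\ne\emptyset\text{ and }|U_L|\le1600]\ge1-\sum_{j\ge0}e^{-8\cdot2^j}-0.01\ge0.98.\tag{3.1}$$

**Part 2: Bounding the number of visits.**

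Obtain $\Phi_1$ from $\Phi$ by sending all of $X_L$ to the sink. Obtain $\Phi_0$ from $\Phi_1$ by letting the keys act like all other actions. For a small absolute constant $c_2>0$, let
$$K_0=\Bigl\lfloor c_2\max\bigl\{A\sqrt N/L,\ N\sqrt{A/L}\bigr\}\Bigr\rfloor,\qquad m=\lceil2K_0/N+2\ln(200n)\rceil.$$
Note that $K_0\gtrsim C/\ln^{3/2}n$.

Consider any algorithm that runs $K_0$ episodes, all starting in $X_1$. Its *transcript* consists of its observations, actions, and internal randomness. Let $\mathbb P_i$ be the joint law of the keys and the transcript under $\Phi_i$, with the labels averaged out.

The *key graph* is the multigraph with one edge $(x,y)$ for each transition $x\to y$ made with a key of layer $h(x)$. Let $\mathrm{comp}(x)$ be the connected component of $x$, ignoring directions. Let $\Omega$ be the event that

1. no context in the layers is visited more than $m$ times;
2. the key graph is a forest;
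3. $\sum_{\text{edges }(x,y)}|\mathrm{comp}(x)\cap X_{h(x)+1}|\le N/100$.

**Lemma 3.1.** $\mathbb P_0[\Omega]\ge0.95$.

**Lemma 3.2.** $\mathbb P_1[\Omega]\ge e^{-1/100}\,\mathbb P_0[\Omega]$.

**Part 3: Bounding the suboptimality.**

Set $\varepsilon=\min\{1,K_0/(100K)\}$. With probability at least $0.99$, at most $K_0$ of the $K$ episodes start in $X_1$. Episodes in the sink can be simulated without access to the instance. After truncating and padding to $K_0$ episodes in $X_1$, Part 2 therefore applies.

Run the algorithm on $\Phi_1$ and call its output $\hat\pi$. By the lemmas and (3.1), the following holds with probability at least $0.91$: no truncation occurs, all $U_h$ are nonempty, and $U_L$ is visited at most $1600m$ times.

This run is independent of $a^*$. Given the above event, $a^*$ is thus played in $U_L$ with probability at most $1600m/A\le0.01$. If it is not played there, the run coincides with a run on $\Phi$.

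Averaged over $a^*$, the value of $\hat\pi$ in $\Phi$ is at most $\varepsilon/A$. It exceeds $\varepsilon/2$ with probability at most $2/A\le0.01$. Therefore,
$$\mathrm{Err}^*_K\ge0.89\,\varepsilon/2\gtrsim\min\{1,\ C/(K\ln^{3/2}n)\}.\tag{3.2}$$

**Lemma 3.3.** *Under the assumptions of Theorem 1.1, $\mathrm{Err}^*_K\gtrsim\min\{1,\sqrt{(n+A)/K}\}$.*

If $n<n_0$ or $A<c_1\ln^3n$, then $C/\ln^{3/2}n\lesssim n+A$, and (3.2) follows from Lemma 3.3. Combining (3.2) with Lemma 3.3 gives the bound on $\mathrm{Err}^*_K$ in all cases. Finally, an algorithm can return the uniform mixture of the policies it played. Hence $\mathrm{Reg}_K^*\ge K\,\mathrm{Err}^*_K$. ∎

## 4 Algorithm description

We may assume that $S\le n$ and $H\ge2$. Let $\ell=\lceil c_0\ln(2nAH/(\varepsilon\delta))\rceil$ and $J=2S\ell^2$. From now on, $\mathrm{poly}$ denotes a fixed polynomial in $S,H,\ell$ that may change between occurrences.

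All sample sizes and union bounds below have size at most $(2nAH\ell/\varepsilon)^{c}$, where $c$ does not depend on $c_0$. We take $c_0$ so large that $\ell$ exceeds any required multiple of their logarithms. A statement holds *with high probability* (w.h.p.) if it fails with probability at most such a size times $e^{-\ell}$. All these statements then hold together with probability at least $1-\delta$, and we argue on that event.

### 4.1 Estimation routines

Each routine receives a step $h<H$, a *roll-in policy* $\rho$, and a batch size $N$. It runs between $N$ and $\mathrm{poly}\cdot N$ episodes. In each, it follows $\rho$ before step $h$, chooses $a_h$ itself, and observes $x_{h+1}$. Later actions are irrelevant to it.

Write $\nu=d_h^\rho$. For a known $v:[n]\to[0,1]$, write $\theta(x,a)=\langle P(\cdot\mid x,a),v\rangle$.

**Proposition 4.1.** *W.h.p., the routine* MEANS *returns $\hat\theta\in[0,1]^{n\times A}$ with*
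$$\mathbb E_{x\sim\nu}\max_a\Bigl(\sqrt{\hat\theta(x,a)}-\sqrt{\theta(x,a)}\Bigr)^2\le\mathrm{poly}\cdot\frac{n+A}N.$$

**Proposition 4.2.** *W.h.p., the routine* KERNEL *returns distributions $\hat q_1,\dots,\hat q_J$ on $[n]$ and mixtures $\hat P(\cdot\mid x,a)=\sum_j\hat p_j(x,a)\hat q_j$ with*
$$\mathbb E_{x\sim\nu}\max_aD^2\bigl(\hat P(\cdot\mid x,a),P(\cdot\mid x,a)\bigr)\le\mathrm{poly}\cdot\frac CN.$$

**Proposition 4.3.** *Let $G\subseteq[n]\times[A]$ be such that each $G(x):=\{a:(x,a)\in G\}$ is nonempty. At step $h$, the routine* RESTRICTED *plays only pairs in $G$. W.h.p., it returns $\hat\theta\in[0,1]^G$ with*
$$\mathbb E_{x\sim\nu}\max_{a\in G(x)}\bigl(\hat\theta(x,a)-\theta(x,a)\bigr)^2\le\mathrm{poly}\cdot\frac CN.$$

Appendix B specifies the routines and proves the propositions. The first two routines take polynomial time. The third is used only for Theorem 1.3.

### 4.2 Outer loop

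Phase 1 builds a model with an additional absorbing context $\dagger$. Laws and expectations in the model carry a hat. By the form of its kernels, on $[n]$,
$$\hat d_h^\pi=\sum_{j\le J}w_{h,j}^\pi\,\hat q_{h,j}.\tag{4.1}$$
Here $\hat q_{h,j}$ and $\hat p_{h,j}$ are the components and weights of the kernel $\hat P_{h-1}$, and $w^\pi_{h,j}=\hat{\mathbb E}^\pi\hat p_{h,j}(x_{h-1},a_{h-1})$. Contexts that move to $\dagger$ have weight zero. For $h=1$, the only component with nonzero weight is $\hat\mu$.

**Algorithm 1** (batch sizes $N_1,N_2$).

*Phase 1.* Let $\hat\mu$ be the empirical initial distribution of $N_1$ episodes. For $h=1,\dots,H-1$:

1. For each $j\le J$, find a policy maximizing $w^\pi_{h,j}$ by dynamic programming. Let $\rho_h$ be the uniform mixture of these policies.
2. Run $\rho_h$ for $N_1$ episodes. Let $Z(x)$ count the visits to $x$ at step $h$, and put $\underline\nu_h(x)=(\sqrt{Z(x)}-\sqrt\ell)_+^2/N_1$.
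3. Obtain $\hat P_h$ from KERNEL with roll-in $\rho_h$ and batch size $N_1$.
4. In the model, redirect all contexts of $\mathcal D_h=\{x\in[n]:\hat d_h^{\rho_h}(x)>8\underline\nu_h(x)\}$ to $\dagger$ at step $h$.

*Phase 2.* Set $\hat Q_H=r_H$. For $h=H-1,\dots,1$:

5. Obtain $\hat\theta$ from MEANS with $v=\hat V_{h+1}/H$, roll-in $\rho_h$, and batch size $N_2$.
6. Set $\hat Q_h=\min\{H-h+1,\ r_h+H\hat\theta\}$.

Return a policy $\hat\pi$ that is greedy for $\hat Q$.

## 5 Sample complexity analysis of Algorithm 1

### 5.1 Proof outline

- **Part 1** shows that the model is accurate for every policy. Step 4 keeps the errors from multiplying across steps.
- **Part 2** transfers coverage from the model to the true BMDP.
- **Part 3** bounds the Bellman errors of Phase 2.

### 5.2 Proof of Theorem 1.2

**Part 1: Accuracy of the model.**

**Proposition 5.1.** *Let $\eta\in(0,1)$. With $N_1=\mathrm{poly}\cdot C/\eta$, w.h.p., $\sup_\pi D^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le\eta$.*

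*Proof.* Let $\zeta=\mathrm{poly}\cdot C/N_1$ bound both $n\ell/N_1$ and the error in Proposition 4.2. By (2.2),
$$D^2(\hat\mu,\mu)\le\zeta,\qquad\underline\nu_h\le d_h^{\rho_h}\le2\underline\nu_h+8\ell/N_1.$$
By (4.1) and step 1, every $\pi$ satisfies
$$\hat d^\pi_h\le J\hat d_h^{\rho_h}\quad\text{on }[n].\tag{5.1}$$
Hence $\hat d_h^\pi\le8Jd_h^{\rho_h}$ on $[n]\setminus\mathcal D_h$.

Let $\mathbb P_\dagger^\pi$ be the law of the true BMDP with the redirections of step 4. Apply (2.4), taking the expectations in the model:
$$D^2(\hat{\mathbb P}^\pi,\mathbb P_\dagger^\pi)\le8H^2J\zeta=:\zeta'.$$
Redirection only lowers visitation probabilities on $[n]$. So, by (2.3) and the definition of $\mathcal D_h$,
$$\hat d_h^{\rho_h}(\mathcal D_h)\le2d_h^{\rho_h}(\mathcal D_h)+2\zeta'\le4\underline\nu_h(\mathcal D_h)+16\zeta+2\zeta'\le\tfrac12\hat d_h^{\rho_h}(\mathcal D_h)+4\zeta'.$$
Thus $\hat d_h^{\rho_h}(\mathcal D_h)\le8\zeta'$.

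By (5.1), any policy reaches $\dagger$ in the model with probability at most $8HJ\zeta'$. By (2.3), it does so under $\mathbb P^\pi_\dagger$ with probability at most $18HJ\zeta'$. This bounds the total variation distance between $\mathbb P^\pi_\dagger$ and $\mathbb P^\pi$, so $D^2(\mathbb P^\pi_\dagger,\mathbb P^\pi)\le36HJ\zeta'$. The triangle inequality gives $D^2(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le49HJ\zeta'\le\eta$. ∎

**Part 2: Coverage.**

Suppose that $\hat d_h^\pi\le\kappa\hat d_h^\rho$ on $[n]$, with $\kappa\ge1$. Apply (2.3) to $(d_h^\pi,\hat d_h^\pi)$ and then to $(\hat d_h^\rho,d_h^\rho)$. With Proposition 5.1, this gives
$$\sum_x\bigl(d_h^\pi(x)-4\kappa d_h^\rho(x)\bigr)_+\le6\kappa\eta.\tag{5.2}$$
By (5.1), this holds for every $\pi$ with $\rho=\rho_h$ and $\kappa=J$.

**Part 3: Bounding the Bellman errors.**

We have $b_H=0$. The clipping in step 6 can only reduce $|b_h|$, so $|b_h|\le H|\hat\theta-\theta|\le H\min\{1,2|\sqrt{\hat\theta}-\sqrt\theta|\}$. Proposition 4.1, (5.2), and Jensen's inequality give
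$$\sup_\pi\sum_h\mathbb E^\pi|b_h|\le\mathrm{poly}\cdot\sqrt{(n+A)/N_2}+6H^2J\eta.$$
This is at most $\varepsilon/2$ for $\eta=\varepsilon/(24H^2J)$ and $N_2=\mathrm{poly}\cdot(n+A)/\varepsilon^2$.

Apply (2.1) to $\hat\pi$, whose gaps vanish, and to an optimal policy, whose gaps are nonnegative. Subtracting yields $V^*-V^{\hat\pi}\le\varepsilon$. The number of episodes is $\mathrm{poly}\cdot(N_1+N_2)$. ∎

## 6 Regret analysis

### 6.1 Proof outline

The algorithm works in epochs, each of which halves the error of its gap estimates.

- **Part 1** describes an epoch.
- **Part 2** shows that the epoch improves the estimates.
- **Part 3** sums the regret.

### 6.2 Proof of Theorem 1.3

For $K\le C$, the trivial bound $HK$ suffices. Let $K>C$, and define $\ell$ using $\varepsilon=\delta=1/K$.

**Part 1: Description of an epoch.**

Epoch $j=0,1,\dots$ has scale $\alpha=H2^{-j}$. It starts from functions $\hat Q_h$ with values in $[0,H]$ and a greedy policy $\hat\pi$. Write
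$$R(\pi)=V^*-V^\pi,\qquad\hat R(\pi)=\sum_h\mathbb E^\pi\,\mathrm{gap}_h(x_h,a_h).$$
We maintain the invariant
$$R\le2\hat R+\alpha\quad\text{and}\quad\hat R\le2R+\alpha.\tag{6.1}$$
It holds for $j=0$ with $\hat Q=0$. The epoch has three steps.

1. Run Phase 1 of Algorithm 1 with $\eta=\alpha/(384H^2J)$. Let $\tilde R$ be the analogue of $\hat R$ in the model, with zero gap at $\dagger$.
2. For each $h<H$ and each component in (4.1), find a policy that maximizes its weight subject to $\tilde R(\pi)\le\alpha$. Let $\rho_h$ now be the uniform mixture of these $J$ policies.
3. Compute new functions $\hat Q'$ as in Phase 2, but estimate $\theta$ as follows. For $i=0,\dots,j$, call RESTRICTED on $G_i=\{(x,a):\mathrm{gap}_h(x,a)\le2^i\alpha\}$ with roll-in $\rho_h$ and batch size $2^{-i}N$. Follow $\hat\pi$ after step $h$. For each pair, use the estimate from the first $G_i$ that contains it.

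Here $N=\mathrm{poly}\cdot C/\alpha^2$ is a power of two with $N\ge H^2C/\alpha^2\ge2^j$. Note that $G_j$ contains all pairs.

**Part 2: Preserving the invariant.**

The gaps along a trajectory sum to at most $H^2$. By (2.3) and Proposition 5.1,
$$\hat R\le2\tilde R+\alpha\quad\text{and}\quad\tilde R\le2\hat R+\alpha.\tag{6.2}$$
Fix $\pi$ and let $\Gamma=2+2\hat R(\pi)/\alpha$. Since $\tilde R(\hat\pi)=0$, the mixture that plays $\pi$ with probability $1/\Gamma$ and $\hat\pi$ otherwise is feasible in step 2. Hence $\hat d_h^\pi\le\Gamma J\hat d_h^{\rho_h}$ on $[n]$. By (5.2), we can write $d_h^\pi=d'+d''$ with $0\le d'\le4\Gamma Jd_h^{\rho_h}$, $d''\ge0$, and $d''([n])\le6\Gamma J\eta$.

Let $b'_h$ be the Bellman error of $\hat Q'$, and put
$$\mathrm{err}_h(x)=\max_a\frac{b'_h(x,a)^2}{1+2\,\mathrm{gap}_h(x,a)/\alpha}.$$
If $G_i$ is the first set that contains $(x,a)$, then the denominator is at least $2^i$. This cancels the factor $2^i$ caused by the smaller batch size. By Proposition 4.3, $\langle d_h^{\rho_h},\mathrm{err}_h\rangle\le\mathrm{poly}\cdot C/N$.

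Use Cauchy–Schwarz on $d'$, and $|b_h'|\le H$ on $d''$:
$$\mathbb E^\pi|b'_h|\le\Gamma^{1/2}\bigl(4\Gamma J\cdot\mathrm{poly}\cdot C/N\bigr)^{1/2}+6H\Gamma J\eta\le\frac{\Gamma\alpha}{32H}.$$
Let $\hat R'$ be defined from $\hat Q'$. Then (2.1) and (6.1) give
$$\bigl|\langle\mu,\hat V_1'\rangle-V^*+R(\pi)-\hat R'(\pi)\bigr|\le\frac{\alpha+\hat R(\pi)}{16}\le\frac{\alpha+R(\pi)}8.$$
Taking $\pi$ greedy for $\hat Q'$ shows that $\langle\mu,\hat V_1'\rangle-V^*\le\alpha/8$. Taking $\pi$ optimal shows that this difference is at least $-\alpha/8$. Thus $|R-\hat R'|\le\alpha/4+R/8$, which implies (6.1) for $\hat R'$ at scale $\alpha/2$.

**Part 3: Summing the regret.**

Step 1 lasts $\mathrm{poly}\cdot C/\alpha$ episodes, each with regret at most $H$.

By (6.2), $\hat R(\rho_h)\le3\alpha$. Every policy played during a call on $G_i$ therefore has $\hat R\le3\alpha+2^i\alpha$, and so $R\le9\cdot2^i\alpha$. The call lasts at most $\mathrm{poly}\cdot2^{-i}N$ episodes. Hence the whole epoch has regret at most $\mathrm{poly}\cdot C/\alpha$.

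Each completed epoch lasts at least $C/\alpha^2$ episodes. Every epoch that starts within $K$ episodes thus has $\alpha\ge\frac12\sqrt{C/K}$. Summing the geometric series gives $\mathrm{poly}\cdot\sqrt{CK}$. The failure event adds at most $HK\delta=H$. ∎

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Under $\mathbb P_0$, the transcript is independent of the keys. Each context visited in a layer is uniform on that layer, given the past. By (2.2), property 1 fails with probability at most $0.01$. For properties 2 and 3, we distinguish which term attains the maximum in $K_0$.

**Case $K_0\le c_2A\sqrt N/L$.** The expected number of edges is at most $2LK_0/A\le2c_2\sqrt N$. With probability at least $0.99$, there are thus at most $\sqrt N/10$ edges. This implies property 3. The $i$th edge closes a cycle with probability at most $(i-1)/N$. Summing over $i\le\sqrt N/10$ gives at most $0.01$.

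**Case $K_0\le c_2N\sqrt{A/L}$.** Let $\beta=\sqrt{A/L}\ge1$. For small $c_2$ and large $c_1$, we have $m/\beta\le1/2100$. Ignore all transitions out of a context after its first $m$. This changes nothing when property 1 holds. Add the remaining edges in chronological order.

*The potential.* For connected $u,v$ in the current forest, let $M(u,v)$ be the largest layer on the path between them. Define
$$\kappa(u,v)=\beta^{2M(u,v)-h(u)-h(v)},\qquad\psi(u)=\sum_{v\in\mathrm{comp}(u)\setminus\{u\}}\kappa(u,v),\qquad\Psi=\sum_u\psi(u).$$
Stop as soon as $\Psi>N$, or an edge would close a cycle. In the latter case the edge is not added.

Each $\psi(u)$ is nondecreasing in time. Each context of $\mathrm{comp}(x)\cap X_{h(x)+1}$ contributes at least $\beta$ to $\psi(x)$, so
$$|\mathrm{comp}(x)\cap X_{h(x)+1}|\le\psi(x)/\beta.\tag{A.1}$$

Also let $\sigma(x)=\sum_u\beta^{h(x)-h(u)}$. This sum runs over all $u$ connected to $x$ within layers $1,\dots,h(x)$, including $u=x$. We define $\sigma$ at all times, in the graph without stopping. It is nondecreasing, and it depends only on the transcript and the keys of layers before $h(x)$. Before stopping, $\sigma(x)$ is the sum of $\kappa(x,u)$ over all $u$ with $M(x,u)=h(x)$. In particular, $\sigma(x)\le1+\psi(x)$ then.

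*One step.* Suppose that a new edge $(x,y)$ with $h(x)=h$ joins two components. Take $u\in\mathrm{comp}(x)$ and $v\in\mathrm{comp}(y)$. Then $M(u,v)=M(x,u)\vee M(y,v)$ and $M(y,v)\ge h+1$. There are two possibilities.

- If $M(x,u)=h$, then $\kappa(u,v)=\beta\,\kappa(x,u)\kappa(y,v)$.
- Otherwise $M(u,v)\le M(x,u)+M(y,v)-(h+1)$, so $\kappa(u,v)\le\beta^{-1}\kappa(x,u)\kappa(y,v)$.

Therefore $\Psi$ increases by at most $2(1+\psi(y))(\beta\sigma(x)+\psi(x)/\beta)$. Since $y$ is uniform and $\Psi\le N$, the conditional mean of the increase is at most
$$4\beta\sigma(x)+4\psi(x)/\beta.\tag{A.2}$$

*Summation.* We sum over the edges up to and including the stopping edge, evaluating $\psi$ and $\sigma$ just before each. Every context starts at most $m$ edges. By monotonicity, $\sum\psi(x)\le mN$.

To bound $\sum\sigma(x)$, fix $h$. Consider *all* non-ignored transitions from $X_h$ that are made while $\sum_{x'\in X_h}\sigma(x')\le2N$. They include the relevant edges from $X_h$. By monotonicity, their values $\sigma(x)$ sum to at most $2mN$. These transitions and values are independent of the keys of layer $h$. Given them, each transition uses a key with probability $2/A$. Summing over $h$ gives $\mathbb E\sum\sigma(x)\le4LmN/A$.

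By (A.2), the final value of $\Psi$ has mean at most
$$16\beta LmN/A+4mN/\beta=20mN/\beta.$$
So it exceeds $N$ with probability at most $20m/\beta$. By (A.1), we stop at a cycle with probability at most $\mathbb E\sum\psi(x)/(\beta N)\le m/\beta$.

With probability at least $0.99$, we thus never stop. Then property 2 holds. By (A.1), the sum in property 3 is at most $m\Psi/\beta\le N/100$. ∎

### A.2 Proof of Lemma 3.2

Fix keys and a transcript in $\Omega$. For an edge $e=(x,y)$ made with $a_{h,i}$, and for $y'\in X_{h+1}$, put
$$k_e(y')=1+\frac{(\mathbf 1\{\chi(x)=i\}-2^{-h})(\mathbf 1\{\chi(y')\ne0\}-2^{-h})}{2^{-h}(1-2^{-h})},\qquad Z_e=\frac1N\sum_{y'}k_e(y').$$
The function $k_e$ is a positive constant on the prescribed target set and zero elsewhere. If $k_e(y)>0$, the transition therefore has probability $k_e(y)/(NZ_e)$ in $\Phi_1$. It has probability $1/N$ in $\Phi_0$. All other factors of the two likelihoods agree.

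Let $\mathbb Q$ have density $\prod_{e=(x,y)}k_e(y)$ with respect to the prior law of the labels. Each factor integrates to one over either of its two labels. Integrating out the leaves of the forest one by one shows that $\mathbb Q$ is a probability measure, and that each label keeps its prior marginal. Labels in different components are independent under $\mathbb Q$.

By Jensen's inequality, the likelihood ratio of the transcript is at least
$$\mathbb E_{\mathbb Q}\prod_eZ_e^{-1}\ge\exp\Bigl(-\sum_e\mathbb E_{\mathbb Q}[Z_e-1]\Bigr).$$
Now $k_e(y')-1$ is a product of two variables with mean zero and variance one. Its mean is therefore at most $\mathbf 1\{y'\in\mathrm{comp}(x)\}$. Property 3 bounds the sum in the exponent by $1/100$. ∎

### A.3 Proof of Lemma 3.3

We use the standard argument of [21]. Let $(n',A')$ be $(1,A)$ or $(n-2,2)$. Start uniformly on $n'$ contexts, and keep the goal, sink, and reward of Section 3.

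Each starting context has an independent uniform *good action* in $[A']$, which determines its latent state. There are at most four latent states in total. The good action leads to the goal with probability $\frac12+\gamma$, where $\gamma=\frac18\min\{1,\sqrt{n'A'/K}\}$. Other actions lead there with probability $\frac12$. The remaining mass goes to the sink.

Fix a starting context $x$, and compare with the model in which $x$ has no good action. The context is visited $K/n'$ times in expectation. Each play of its good action contributes at most $4\gamma^2$ to the Kullback–Leibler divergence. By the inequalities of Pinsker and Jensen, the returned policy plays the good action at $x$ with probability at most
$$1/A'+\sqrt{2\gamma^2K/(n'A')}<0.7.$$
The expected suboptimality is thus at least $0.3\gamma$. Taking the better choice of $(n',A')$ proves the lemma. ∎

## B Proofs for Section 4

### B.1 From episodes to rounds

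Let $X\subseteq[n]$, and let $m$ be a power of two. In a *round*, a routine lists up to $m$ actions for each $x\in X$, with repetitions allowed. For every listed pair it receives an independent draw from $P(\cdot\mid x,a)$. We call the elements of $X$ *rows*, and the sets $X\cap f^{-1}(s)$ *types*.

Let $\mathrm{err}(x)\le2$ be the maximum over actions that appears in one of Propositions 4.1–4.3. It suffices to give, for all $X$ and $m$, a routine that uses $\mathrm{poly}$ rounds and w.h.p. achieves
$$m\sum_{x\in X}\mathrm{err}(x)\le\mathrm{poly}\cdot(n+A)\quad\text{for MEANS},\qquad m\sum_{x\in X}\mathrm{err}(x)\le\mathrm{poly}\cdot C\quad\text{otherwise}.\tag{B.1}$$

To see this, count the visits $Z(x)$ at step $h$ in $N$ episodes. For each power of two $m\in[4\ell,N]$, let $X_m=\{x:4m\le Z(x)<8m\}$. By (2.2), w.h.p.:

- every $x\in X_m$ has $N\nu(x)\le13m$;
- every $x\in X_m$ appears at least $m$ times in each later batch of $N$ episodes;
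- every context outside the sets $X_m$ has $N\nu(x)\le45\ell$.

One batch therefore implements one round on $X_m$. When no listed action is pending, play any permitted action.

Run the routine on each of the at most $\ell$ sets $X_m$, and use one fixed estimate elsewhere. Then
$$\mathbb E_\nu\mathrm{err}\le\frac{13}N\sum_mm\sum_{x\in X_m}\mathrm{err}(x)+\frac{90n\ell}N.$$
Since $n+A\le2C$, the propositions follow. Each run of KERNEL will produce at most $S\ell$ components, so there are at most $J$ in total. We pad with components of weight zero.

### B.2 Sweeps

A *sweep* consists of $2^j$ passes for each $j=0,\dots,\log_2m$. In a pass, every row draws a uniform action and samples it $d=m2^{-j}$ times. A sweep takes at most $\ell$ rounds. The rows that draw $a$ in the same pass form a *group* for $a$, of *depth* $d$. Let $g=2n/A+2\ell$.

**Lemma B.1.** *W.h.p., every group has at most $g$ rows. Moreover, for every action $a$ and every type of size $k\ge8A\ell/m$, some group for $a$ contains $k'\ge1$ rows of that type and has depth $d$, where*
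$$k'd\ge\frac{mk}{8A\ell}\qquad\text{and}\qquad d\ge m\wedge\frac{mk}{8A\ell}.$$

*Proof.* The first claim follows from (2.2). If $k\ge4A\ell$, take $j=0$. Then (2.2) gives $k'\ge k/(4A)$. Otherwise, take $j$ with $4A\ell/k\le2^j<8A\ell/k\le m$. The probability that no row of the type draws $a$ in these $2^j$ passes is at most $e^{-4\ell}$. ∎

### B.3 Proof of Proposition 4.1

By (2.2), the square root of an average of $d$ samples of $v(y)$ is w.h.p. within $\sqrt{\ell/d}$ of $\sqrt{\theta(x,a)}$. Let $\varrho=\sqrt{\ell/m}$.

Perform one sweep. For every pair sampled in a pass of depth $d$, record the interval of radius $5\sqrt{\ell/d}$ around its estimate of $\sqrt\theta$. This interval contains all points within $4\varrho$ of $\sqrt{\theta(x,a)}$. It lies within $6\sqrt{\ell/d}$ of that value.

Maintain a set $W$ of actions, initially empty. Every action added to $W$ is sampled $m$ times in every row. Two rows are *neighbors* if these estimates of $\sqrt\theta$ differ by at most $2\varrho$ on all of $W$. Rows of the same type are always neighbors. While two neighbors of some row have disjoint intervals for some action, add that action to $W$.

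At the added action, the values $\sqrt\theta$ of the two rows differ by more than $8\varrho$. Two neighbors of a common row differ by at most $6\varrho$ on $W$. So the same two types never cause another addition, and $|W|\le S^2$.

At termination, the intervals for $a$ of the neighbors of $x$ intersect pairwise, and each meets $[0,1]$. They thus have a common point in $[0,1]$. Let $\hat\theta(x,a)$ be its square.

By Lemma B.1, a type of size $k\ge8A\ell/m$ contributes at most $36mk\ell/d\le36\ell k+288A\ell^2$ to (B.1). A smaller type contributes at most $mk\le8A\ell$. Summing over the types proves (B.1). ∎

### B.4 Proof of Proposition 4.2

An *experiment* is a pair $(z,a)\in[0,1]^X\times[A]$. Its *flow* is $F(y)=m\sum_xz_xP(y\mid x,a)$. By the block structure,
$$\sqrt{F(y)}=\mathbf c(f(y))\sqrt{q(y\mid f(y))}\tag{B.2}$$
for some $\mathbf c\in\mathbb R^S_{\ge0}$ with $\|\mathbf c\|^2\le mn$.

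The routine keeps a list of at most $2S\ell$ experiments, initially empty. It estimates each listed flow $F_i$ by averaging the $z$-weighted counts of $2S\ell^2$ fresh rounds. Let $\phi(y)=(\sqrt{F_i(y)})_i$, and let $\hat\phi(y)$ be its estimate. By (2.2), w.h.p. $\|\hat\phi(y)-\phi(y)\|\le1$ for all $y$.

For the analysis, let $\Sigma=I+\sum_i\mathbf c_i\mathbf c_i^\top$. Call an experiment *redundant* if $\mathbf c^\top\Sigma^{-1}\mathbf c\le1$. The routine repeats Steps 1–3 below at most $S\ell$ times.

#### Step 1: Forming cells

Among the unassigned contexts of $[n]$, pick $y_0$ with the largest $\|\hat\phi(y_0)\|$. Let $u_0=\hat\phi(y_0)/\|\hat\phi(y_0)\|$, with $0/0=0$. Form a cluster of all unassigned $y$ with
$$\bigl\|\hat\phi(y)-\|\hat\phi(y)\|u_0\bigr\|\le4.$$
Repeat until all contexts are assigned.

There are at most $S$ clusters. Indeed, if $u_0=0$, then all remaining contexts are assigned. Otherwise, by (B.2), all $\phi(y)$ with $f(y)=f(y_0)$ are nonnegative multiples of one unit vector $u$. For these contexts, $\|\hat\phi(y)-\|\hat\phi(y)\|u\|\le2$. In particular, $\|\hat\phi(y_0)\|\,\|u-u_0\|\le2$. By maximality of $y_0$, every such unassigned $y$ joins the cluster.

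Let $w(y)=1\vee\|\hat\phi(y)\|^2$. Split each cluster into *cells* according to $\lfloor\log_2w(y)\rfloor$. There are at most $S\ell$ cells. On a cell $B$, define $\hat q_B=w/w(B)$, so that $1/(2|B|)\le\hat q_B\le2/|B|$.

**Lemma B.2.** *For every cell $B$, the flow $F$ of a redundant experiment satisfies*
$$\max_{y\in B}F(y)\lesssim1+F(B)/|B|\qquad\text{and}\qquad\|F|_B-F(B)\hat q_B\|^2\lesssim F(B).$$

*Proof.* Put $\xi=\Sigma^{-1}\mathbf c$ and $\alpha_i=\langle\mathbf c_i,\xi\rangle$. Then $\mathbf c=\xi+\sum_i\alpha_i\mathbf c_i$ and $\|\xi\|^2+\|\alpha\|^2=\mathbf c^\top\Sigma^{-1}\mathbf c\le1$. By (B.2), $|\sqrt{F(y)}-\langle\alpha,\phi(y)\rangle|\le1$.

On $B$ we have $\|\phi(y)-\sqrt{w(y)}\,u_0\|\le1+4+1$, where $u_0$ is the vector of the cluster containing $B$. With $t=\langle\alpha,u_0\rangle^2w(B)$, this gives $|\sqrt{F(y)}-\sqrt{t\hat q_B(y)}|\le7$. Taking Euclidean norms over $B$ yields $|\sqrt{F(B)}-\sqrt t|\le7\sqrt{|B|}$. Therefore,
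$$\bigl|\sqrt{F(y)}-\sqrt{F(B)\hat q_B(y)}\bigr|\le17\qquad(y\in B).$$
The first claim follows. For the second, multiply by $\sqrt{F(y)}+\sqrt{F(B)\hat q_B(y)}$, square, and sum over $B$. ∎

#### Step 2: Testing all actions

For a cell $B$ and an action $a$, let $\lambda_x=mP(B\mid x,a)$. Let $Q_x$ be $P(\cdot\mid x,a)$ conditioned on $B$, with $Q_x=\hat q_B$ if $\lambda_x=0$. Define
$$\Delta_x=Q_x-\hat q_B,\qquad\mathrm{dev}(B,a)=|B|\sum_{x:\lambda_x\ge1}\lambda_x\|\Delta_x\|^2.$$
Set $\tau_0=\sqrt{ng}$, $\tau=S\ell^5\tau_0$, and $M_0=2+\sqrt{n/g}$. Then $n\le A\tau_0\le\sqrt{2\ell}\,C$. Also $\tau/g\ge M_0$, because $g\le4n\ell$.

Perform $\ell$ fresh sweeps. For each cell $B$ and each group, do the following. If $M'_x$ samples of row $x$ fall in $B$, split them into $\ell$ batches of size $M_x=\lfloor M'_x/\ell\rfloor$. Call $x$ *active* if $M_x\ge M_0$. For each batch index, compute
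$$T=|B|\sum_{x\text{ active}}\frac1{M_x-1}\sum_{i\ne i'}\langle\mathbf e_{y_{x,i}}-\hat q_B,\ \mathbf e_{y_{x,i'}}-\hat q_B\rangle,$$
where $y_{x,i}$ are the samples in the batch and $\mathbf e_y$ is a coordinate vector. The group *fires* if the median of these $\ell$ values is at least $2\tau$. *Flag* $(B,a)$ if, in every sweep, some group for $a$ fires.

**Lemma B.3.** *W.h.p., the following hold for all $(B,a)$.*

1. *If $(B,a)$ is flagged, then $\mathrm{dev}(B,a)>A\tau/3\ge S\ell^5n/3$.*
2. *If it is not flagged, then $k\lambda_xD^2(Q_x,\hat q_B)<384A\ell^2\tau$ for every row $x$, where $k$ is the size of its type.*

*Proof.* *A single group.* Condition on the group and its counts. The samples of $x$ in $B$ are then i.i.d. with law $Q_x$. Hence $T$ has mean $\sigma=|B|\sum_{x\text{ active}}M_x\|\Delta_x\|^2$.

Write $\mathbf e_{y_{x,i}}-\hat q_B=\Delta_x+\xi_i$. The centered contribution of $x$ to $T/|B|$ is
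$$2\sum_i\langle\Delta_x,\xi_i\rangle+\frac1{M_x-1}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle.$$
The two sums are uncorrelated, and $0\preceq\mathrm{Cov}(\xi_i)\preceq\mathrm{diag}(Q_x)$. The variance is therefore at most $4M_x\|Q_x\|\|\Delta_x\|^2+4\|Q_x\|^2$.

Since $\|Q_x\|^2\le4/|B|+2\|\Delta_x\|^2$, we get $\mathrm{Var}\,T\le4\sigma\sqrt Y+4Y$, where
$$Y:=|B|^2\sum_{x\text{ active}}\|Q_x\|^2\le4ng+2n\sigma/M_0\le4\tau_0^2+2\tau_0\sigma.$$
As $\tau\ge\ell^5\tau_0$, Chebyshev's inequality gives $|T-\sigma|\le(\sigma\vee\tau)/4$ with probability at least $0.99$. The median violates this bound with probability at most $5^{-\ell}$. So w.h.p., a group fires if $\sigma\ge3\tau$ and does not fire if $\sigma\le\tau$.

*Claim 1.* By (2.2), w.h.p. rows with $\lambda_x<1$ have $M'_x<2\ell$ and are never active. In one sweep, the total of $\sigma$ over the groups for $a$ is then at most
$$\sum_{\text{groups for }a}\ \sum_{x\text{ in the group},\ \lambda_x\ge1}|B|M'_x\|\Delta_x\|^2/\ell.$$
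This variable has mean $(1+\log_2m)\,\mathrm{dev}(B,a)/(A\ell)\le\mathrm{dev}(B,a)/A$. If $\mathrm{dev}(B,a)\le A\tau/3$, it exceeds $\tau$ in all $\ell$ independent sweeps with probability at most $3^{-\ell}$.

*Claim 2.* Suppose that the inequality fails for $x$. As $D^2\le2$, we have $mk\ge k\lambda_x\ge192A\ell^2\tau$, so Lemma B.1 applies. In any sweep, take the group that it provides. Its $k'$ rows of the type of $x$ each have expected count $\lambda'=d\lambda_x/m$, and
$$k'\lambda'\ge k\lambda_x/(8A\ell)\ge24\ell\tau.$$
Since $k'\le g$, we get $\lambda'\ge8\ell M_0$. By (2.2), these rows have counts of at least $\lambda'/4$. Their batch sizes are thus at least $\lambda'/(8\ell)\ge M_0$, so they are active. Finally, $D^2(Q_x,\hat q_B)\le2|B|\|\Delta_x\|^2$. Hence
$$\sigma\ge\frac{k'\lambda'D^2(Q_x,\hat q_B)}{16\ell}\ge\frac{k\lambda_xD^2(Q_x,\hat q_B)}{128A\ell^2}\ge3\tau.$$
So some group fires in every sweep, and $(B,a)$ is flagged. ∎

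#### Step 3: Adding two experiments

If nothing is flagged, leave the loop. Otherwise, fix one flagged pair $(B,a)$.

Estimate each $\lambda_x$ by its average count $\hat\lambda_x$ in $4\ell$ fresh rounds, and let $\omega_x=1+\hat\lambda_x$. By (2.2) and (2.3), $(1+\lambda_x)/2\le\omega_x\le2(1+\lambda_x)$. From one more round with action $a$, form the $X\times B$ matrix
$$\hat E=\sum_x\sum_{i\le m}\frac{\mathbf 1\{y_{x,i}\in B\}}{\sqrt{\omega_x}}\ \mathbf e_x(\mathbf e_{y_{x,i}}-\hat q_B)^\top.$$
Let $u$ be a top left singular vector of $\hat E$, of unit length. For $U\subseteq X$, let $u_U=(\sqrt{\omega_x}\,\mathbf 1\{x\in U\})_x$. Among the nonempty sets
$$U_t^\pm=\{x:\pm u_x>t\sqrt{\omega_x}\},\qquad t\in(0,1),$$
choose $U$ to maximize $\|u_U^\top\hat E\|/\|u_U\|$. Add the experiments $(1/\omega,a)$ and $(\mathbf 1_U,a)$ to the list. Call their flows $F'$ and $F''$.

**Lemma B.4.** *W.h.p., at least one of the two experiments was not redundant at the start of the iteration.*

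*Proof.* *Signal.* The matrix $E=\mathbb E[\hat E\mid\omega]$ has rows $\lambda_x\Delta_x/\sqrt{\omega_x}$, so its rank is at most $S$. Since $\omega_x\le4\lambda_x$ when $\lambda_x\ge1$,
$$\|E\|^2\ge\|E\|_F^2/S\ge\mathrm{dev}(B,a)/(4S|B|).\tag{B.3}$$

*Noise.* We use the matrix Bernstein inequality [22, Theorem 1.6]. Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le R$. If both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $s^2$, then
$$\mathbb P\Bigl[\bigl\|\textstyle\sum Z_i\bigr\|\ge t\Bigr]\le(d_1+d_2)\exp\Bigl(-\frac{t^2/2}{s^2+Rt/3}\Bigr).$$

The centered summands of $\hat E$ have norm at most $3$. Centering only reduces second moments in the semidefinite order. The first variance term is thus at most $\max_x2\lambda_x/\omega_x\le4$. The second is at most $2\max_{y\in B}F'(y)+2F'(B)\|\hat q_B\|^2$, and $F'(B)=\sum_x\lambda_x/\omega_x\le2n$.

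Suppose that the first experiment is redundant. This is determined before $\hat E$ is sampled. Lemma B.2 then gives $s^2\lesssim n/|B|$, so w.h.p.
$$\|\hat E-E\|\lesssim\ell\sqrt{n/|B|}.\tag{B.4}$$

*Rounding.* We have $u=\int_0^1(u_{U_t^+}-u_{U_t^-})\,dt$ and $\|u_{U_t^\pm}\|\le\sqrt{\omega(X)}\wedge t^{-1}$. By the choice of $U$,
$$\|\hat E\|=\|u^\top\hat E\|\le(2+\ln\omega(X))\frac{\|u_U^\top\hat E\|}{\|u_U\|}\le\ell\Bigl(\frac{\|u_U^\top E\|}{\|u_U\|}+\|\hat E-E\|\Bigr).$$
Now $u_U^\top E=F''|_B-F''(B)\hat q_B$ and $F''(B)\le2\|u_U\|^2$. If the second experiment is also redundant, Lemma B.2 gives $\|u_U^\top E\|\lesssim\|u_U\|$.

By (B.4), we then have $\|E\|\lesssim\ell^2\sqrt{n/|B|}$. So (B.3) gives $\mathrm{dev}(B,a)\lesssim S\ell^4n$. As $\ell$ is large, this contradicts claim 1 of Lemma B.3. ∎

#### Termination and output

By Lemma B.4, every iteration with a flag at least doubles $\det\Sigma$. But $\det\Sigma\le(1+2S\ell mn)^S<2^{S\ell}$. So the loop ends at an iteration without flags.

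For the final cells, let $\tilde P(\cdot\mid x,a)=\sum_BP(B\mid x,a)\hat q_B$. At each pair $(x,a)$,
$$D^2(P,\tilde P)=\sum_BP(B\mid x,a)\,D^2(Q_x,\hat q_B).$$
Summing claim 2 of Lemma B.3 over the types and cells gives
$$m\sum_x\max_aD^2(P,\tilde P)\le S\cdot S\ell\cdot384A\ell^2\tau\le\mathrm{poly}\cdot C.$$

For each cell, run the routine of Section B.3 with $v=\mathbf 1_B$ to obtain $\hat\theta_B$. Let $P'=\sum_B\hat\theta_B\hat q_B$. Then $D^2(\tilde P,P')=\sum_B(\sqrt{P(B\mid x,a)}-\sqrt{\hat\theta_B(x,a)})^2$, and so
$$m\sum_x\max_aD^2(\tilde P,P')\le\mathrm{poly}\cdot(n+A).$$

Normalize $P'(\cdot\mid x,a)$ to obtain $\hat P(\cdot\mid x,a)$, using any $\hat q_B$ if it is zero. Normalization moves a nonzero $\sqrt{P'}$ by $|1-\|\sqrt{P'}\||\le D(P,P')$. In either case, $D(P,\hat P)\le2D(P,P')$. This proves (B.1). The routine uses $\mathrm{poly}$ rounds and polynomial time. ∎

### B.5 Proof of Proposition 4.3

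The *degree* of a set of pairs is the largest number of its pairs in one row. A *rectangle* is a set $U\times W\subseteq X\times[A]$. We restrict $G$ to the rows in $X$.

**Lemma B.5 (Containers).** *Let $G'\subseteq X\times[A]$, $M\ge b\ge1$, and $t\ge2M/b$. There is a family $\mathcal K$ of sets with the following properties.*

1. *Each member is a union of at most $b$ full rows and a sparse part. The sparse part is a subset of $G'$ of degree at most $S^2t$.*
2. *$\ln|\mathcal K|\le\ell b+2\ell S^2AM/(bt)$.*
3. *If $\mathcal E$ is the intersection of $G'$ with a union of $S^2$ rectangles and $|\mathcal E|\le M$, then some member contains $\mathcal E$.*

*Proof.* Given such an $\mathcal E$, let $X_0$ be the set of rows with more than $M/b$ pairs in $\mathcal E$. Then $|X_0|\le b$.

For each of the rectangles $U\times W$, start with $W'=[A]$. While some $x\in U\setminus X_0$ has $|G'(x)\cap W'|>t$, record $x$ and $G'(x)\cap W$, and delete $G'(x)\setminus W$ from $W'$. Each step deletes more than $t-M/b\ge t/2$ actions. So there are at most $2A/t$ steps.

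At the end, $W\subseteq W'$. Hence the set
$$\{(x,a)\in G':a\in W',\ |G'(x)\cap W'|\le t\}$$
contains $G'\cap((U\setminus X_0)\times W)$. It has degree at most $t$, and the records determine it. The container for $\mathcal E$ is the union of these $S^2$ sets and the rows in $X_0$.

Let $\mathcal K$ consist of all containers obtained in this way. There are at most $(n+1)^b$ choices of $X_0$. Per rectangle, there are at most $((n+1)(A+1)^{M/b})^{2A/t}$ sequences of records. This gives property 2. ∎

#### Step 1: Estimation at one precision

Fix $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $k:=m\gamma^2\ge1$. To *query* a pair means to average $\ell/\gamma^2$ fresh samples of $v(y)$. By Hoeffding's inequality, w.h.p. all answers are within $\gamma$ of $\theta$. We construct an estimate that is within $3\ell\gamma$ of $\theta$ on $G$, except in at most $\mathrm{poly}\cdot C/k$ rows.

We work in stages $d=A,A/2,A/4,\dots$. At the start of stage $d$, the pairs of $G$ without an estimate form a set $G_0$ of degree at most $d$. If $d\le k$, query all of $G_0$ and finish. Otherwise, put
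$$\Lambda=2\ell(n+SA),\qquad\varrho=\frac kd,\qquad b=\frac{32S^4\ell^2\Lambda}k,\qquad t=\frac d{2S^2\ell},\qquad M_j=\frac{2^{-j}\Lambda}\varrho.$$
Note that $b\ge1$, because $k<d\le A$.

*Fitting.* Query each pair of $G_0$ independently with probability $\varrho$. Consider the matrices with at most $S$ distinct rows and entries in $\gamma\mathbb Z\cap[0,1]$. There are at most $\exp(\Lambda/2)$ of them. Choose one, $\vartheta$, that is within $2\gamma$ of all answers. Rounding $\theta$ shows that one exists.

We define decreasing sets $G_j$ below, and maintain
$$|\mathcal E_j|\le M_j,\qquad\text{where }\ \mathcal E_j:=\{(x,a)\in G_j:|\theta-\vartheta|>(3+2j)\gamma\}.\tag{B.5}$$
Any fixed set of more than $M_0$ pairs escapes all queries with probability at most $\exp(-\Lambda)$. No pair of $\mathcal E_0$ was queried. A union bound over the matrices thus gives (B.5) for $j=0$, w.h.p.

*Covering the errors.* While $M_j\ge8\ell b/\varrho$, do the following.

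1. Query each pair of $G_j$ independently with probability $\varrho$.
2. Mark the pairs whose answers differ from $\vartheta$ by more than $(4+2j)\gamma$.
3. Let $\mathcal K$ be the family of Lemma B.5 for $(G_j,M_j,b,t)$. Choose a member that contains all marked pairs, and remove it from $G_j$ to obtain $G_{j+1}$.

The lemma applies because $M_j\ge b$ and $2M_0/b\le t$. The marked pairs lie in $\mathcal E_j$. Both $\theta$ and $\vartheta$ have at most $S$ distinct rows, so $\mathcal E_j$ is the intersection of $G_j$ with a union of $S^2$ rectangles. A suitable member therefore exists.

Every queried pair with $|\theta-\vartheta|>(5+2j)\gamma$ is marked. A member that misses more than $M_j/2$ such pairs of $G_j$ can be chosen only if none of the missed pairs is queried. This has probability at most $\exp(-\varrho M_j/2)$. Our parameters give
$$\ln|\mathcal K|\le\ell b+\frac{A\varrho M_j}{8\Lambda}\le\frac{\varrho M_j}4.$$
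So (B.5) holds for $j+1$, except with probability at most $\exp(-\varrho M_j/4)\le\exp(-2\ell)$.

*End of the stage.* The loop has at most $\ell$ iterations. The sparse parts of the chosen containers thus have total degree at most $\ell S^2t=d/2$. Pass their union to the next stage, and estimate all other pairs of $G_0$ by $\vartheta$.

These estimates have error at most $(3+2\ell)\gamma\le3\ell\gamma$, with two exceptions. They are the full rows of the containers and the rows that meet the last $\mathcal E_j$. Together these are at most $\ell b+8\ell b/\varrho\le9\ell bd/k$ rows.

Over all stages, the number of exceptional rows is at most $18\ell bA/k\le\mathrm{poly}\cdot A(n+A)/k^2$. It is also at most $n$. The geometric mean of these two bounds is $\mathrm{poly}\cdot C/k$, as claimed.

In each set of queries, w.h.p. every row is queried at most $2k+2\ell\le4\ell k$ times. Each set therefore takes at most $4\ell^2$ rounds, and the total is $\mathrm{poly}$.

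#### Step 2: Combining the precisions

Run Step 1 for each of the at most $\ell$ admissible values of $\gamma$. For each pair, start from $[0,1]$. Intersect it with the intervals of radius $3\ell\gamma$ around the estimates, from coarse to fine, for as long as the result is nonempty. Let $\hat\theta(x,a)$ be a point of the last nonempty intersection.

If row $x$ is not exceptional at any precision $\gamma'\ge\gamma$, then $|\hat\theta-\theta|\le6\ell\gamma$ on $G(x)$. The finest precision satisfies $m\gamma^2<4$. Consequently,
$$m\sum_x\max_{a\in G(x)}(\hat\theta-\theta)^2\lesssim\ell^2n+\ell^2\sum_\gamma m\gamma^2\cdot\#\{\text{rows exceptional at }\gamma\}\le\mathrm{poly}\cdot C.$$
This proves (B.1). ∎
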